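# Density-Based Clustering and Undirected Connectivity in Subpolynomial Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for DBSCAN keep at least one mark per data point in memory. We show that far less suffices when the input is read-only and labels may be written out in any order, with repetitions. For constant MinPts, we give a randomized algorithm that computes the *exact* DBSCAN clustering of $n$ points in any metric with $n^{2+o(1)}$ operations and $n^{o(1)}$ memory. Given a locality-sensitive hash family of quality $\rho$ and $Sn^{o(1)}$ memory, where $S\le n$, we compute an approximate clustering with $n^{2+\rho/(1-\rho)+o(1)}/S$ operations. Distance and hash evaluations count as single operations. An unconditional lower bound shows that, up to $n^{o(1)}$ factors, the first algorithm is optimal and the second is optimal in fixed dimension.

Both algorithms rest on a theorem about general graphs: the connected components of an undirected graph can be labeled by a randomized algorithm in *almost-linear time and subpolynomial memory simultaneously*. To our knowledge, the best previous time with this much memory was essentially quadratic, even for testing whether two vertices of a bounded-degree graph are connected.

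## 1 Introduction

We study how much memory *density-based clustering* requires. The standard method, DBSCAN (Ester et al., 1996), has two phases. It first finds the *core points*, which have at least $m=\mathrm{MinPts}$ points within distance $\varepsilon$. It then joins core points at distance at most $\varepsilon$ and reports the connected components.

The running time of DBSCAN has received much attention. Gan & Tao (2017) introduced an approximate version and solved it in expected linear time in fixed dimension. Okkels et al. (2025) used locality-sensitive hashing (LSH) in high dimensions, under a density assumption. The paper *Provably Fast Density-Based Clustering in High Dimensions*, cited below as [PF], removed that assumption. For constant $m$, its algorithm LSH-DBSCAN takes $\tilde O(n^{1+\rho})$ operations with a hash family of quality $\rho$. It also shows that exact DBSCAN needs $n^{2-o(1)}$ time under SETH.

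All of these algorithms use at least linear memory, and the obstacle to using less is the second phase. A core test needs only a counter, but a graph search remembers every point it has reached. The known substitutes use random walks, which take about $n^2$ steps to cross a long, thin cluster. If each step scans the dataset for a neighbor, the total time is cubic. Yet long, thin clusters are a main reason to use DBSCAN. This suggests the following question:

*Can density-based clustering remain fast when the memory is far smaller than the dataset?*

The same difficulty arises for explicitly stored graphs. For undirected $s$–$t$ connectivity with $n$ vertices, $e$ edges and memory $S$, the best bound we know is $\tilde O(e+n^2/S)$ time (Kosowski, 2013).

**Our Contributions.** We answer the question affirmatively. Our algorithms are randomized and have read-only random access to the input. They write labels to a write-only stream, in arbitrary order and possibly more than once.

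**Theorem 1.1** (informal; see Theorem 3.1). *The exact* DBSCAN *clustering of $n$ points in any metric can be computed with $m\,n^{2+o(1)}$ operations and $n^{o(1)}$ memory.*

For constant $m$, this matches the SETH lower bound of [PF], which allows unlimited memory. With approximation, additional memory can be exchanged for time.

**Theorem 1.2** (informal; see Theorem 3.2). *Given an LSH family of quality $\rho$, a constant $m$, and $1\le S\le n$, an approximate* DBSCAN *clustering can be computed with $n^{2+\rho/(1-\rho)+o(1)}/S$ operations. The algorithm stores $Sn^{o(1)}$ words and $n^{o(1)}$ hash functions.*

In high-dimensional Euclidean space, memory $n^\delta$ for any fixed $\delta>0$, plus the hash functions, therefore gives a constant-factor approximation with a truly subquadratic number of operations. In fixed dimension, the product of time and memory is $n^{2+o(1)}$ for every fixed factor $c>1$. Theorem 3.4 shows that a product of $\Omega(n^2)$ is necessary, already for $m=2$ on the line.

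The main ingredient removes the polynomial time–memory tradeoff for undirected connectivity.

**Theorem 1.3** (informal; see Theorem 3.3 and Corollary 3.1). *The components of an undirected graph with $n$ vertices and $e$ edges, given by adjacency arrays, can be labeled in time $(n+e)\,n^{o(1)}$ with $n^{o(1)}$ memory.*

The results are asymptotic: the $n^{o(1)}$ factor in Theorem 1.3 is $2^{O(\log^{4/5}n\,\log\log n)}$. The high-dimensional tradeoff is also not known to be tight. Theorem 1.2 has $\rho/(1-\rho)$ where LSH-DBSCAN has $\rho$, and it can be subquadratic only when $\rho<1/2$.

**Related Work.** Aleliunas et al. (1979) decided connectivity in logarithmic space using random walks. Broder et al. (1994) obtained a time–memory tradeoff by storing random landmarks. It was improved by Barnes & Feige (1996), Feige (1997) and Kosowski (2013). Reingold (2008) gave a deterministic logarithmic-space algorithm with a large polynomial running time. Apers et al. (2023) achieved $\tilde O(n)$ time and logarithmic space with a *quantum* algorithm.

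We borrow several ideas. Recursive landmarks appear in Barnes & Ruzzo (1997), and sampling Schur complements by random walks appears in Durfee et al. (2019). Preserving connectivity by sampling edges of a graph with a large minimum cut is due to Karger (1999). Our lower bound adapts the unique-elements bound of Beame (1991), which uses the method of Borodin & Cook (1982). The main new ingredients are Algorithm 1 and its analysis in Lemma A.2.

Recent work on geometric connectivity concerns running time. It includes spanners built from near neighbor search (Andoni et al., 2026) and near-linear exact DBSCAN in three dimensions for constant MinPts ([EMST], 2026).

**Organization of the Paper.** Section 2 fixes the model and notation. Section 3 states the theorems and describes the algorithms. All proofs are in Appendix A.

## 2 Preliminaries

Let $P$ be a dataset of $n$ points with metric $\mathsf d$, and let $m\le n$. We write $\log$ for $\log_2$ and assume that input sizes are sufficiently large.

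We use a RAM with $O(\log n)$-bit words and fresh random bits. Any random bits that are reused count toward memory. We do not count the scratch space of a single distance or hash evaluation.

### 2.1 Preliminaries on DBSCAN

**Definition 2.1** (DBSCAN). A point is *core* if at least $m$ points of $P$, itself included, lie within distance $\varepsilon$ of it. The other points are *noise*. The $(\varepsilon,m)$-DBSCAN clusters are the components of the graph that joins core points at distance at most $\varepsilon$.

**Definition 2.2** (Approximate DBSCAN; Gan & Tao (2017), [PF]). A clustering is *$c$-approximate* if each $(\varepsilon/c,m)$-DBSCAN cluster lies inside one of its clusters, and each of its clusters lies inside an $(\varepsilon,m)$-DBSCAN cluster.

**Definition 2.3** (Output). To *label* a partition is to write records $(v,\mathrm{label})$ so that every element appears, and two records have equal labels exactly when their elements are in the same part. A DBSCAN algorithm also writes a core/noise flag for every point. Labels of noise points are ignored.

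### 2.2 Preliminaries on Locality-Sensitive Hashing

**Definition 2.4** (LSH family; Indyk & Motwani (1998)). A distribution over hash functions is *$(\varepsilon/c,\varepsilon,p_1,p_2)$-sensitive* if pairs at distance at most $\varepsilon/c$ collide with probability at least $p_1$, and pairs at distance at least $\varepsilon$ collide with probability at most $p_2$. Its *quality* is $\rho=\log(1/p_1)/\log(1/p_2)$, with $\rho=0$ if $p_2=0$. We assume that a hash value fits in $O(1)$ words.

**Fact 2.1** (Andoni & Indyk (2006)). *For fixed $c>1$ and $\gamma>0$, Euclidean space $\mathbb R^d$ has such a family with constants $p_1>p_2$ and $\rho\le 1/c^2+\gamma$. A function takes $\tilde O(d)$ space to store and $\tilde O(d)$ time to evaluate.*

In fixed dimension one can take $\rho=0$. Randomly shift a grid of side $\varepsilon$. Hash a point to its cell if it lies in the cell's open inscribed ball, and to a private value otherwise. Then $p_2=0$. Two points within distance $\varepsilon/c$ collide whenever their midpoint is closer than $(1-1/c)\varepsilon/2$ to a cell center, which has constant probability.

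### 2.3 Preliminaries on Random Walks

**Definition 2.5** (Kernel). A *kernel* is a symmetric stochastic matrix $W$ on a finite set $V$. Its *components* are those of the graph of its positive entries. The *energy* of $f:V\to\mathbb R$ is
$$\mathcal E_W(f)=\langle f,(I-W)f\rangle=\tfrac12\sum_{x,y}W(x,y)(f(x)-f(y))^2 .$$
The kernel has *strength* $\phi\in(0,1]$ if, for every $A\subseteq V$, the value $\mathcal E_W(\mathbf 1_A)=\sum_{x\in A,\,y\notin A}W(x,y)$ is either $0$ or at least $\phi$. A *sample* of $W$ at $x$ is a fresh draw from $W(x,\cdot)$.

We use two standard facts (Lyons & Peres, 2016, Chapter 2).

**Fact 2.2.** *Suppose $B$ meets the component of $x\notin B$. Let $G_B(x)$ be the expected number of visits to $x$, including time $0$, that the walk from $x$ makes before hitting $B$. Then*
$$G_B(x)=\frac1{\Pr_x[\text{hit }B\text{ before returning to }x]}=\max_{f|_B=0,\ f(x)\neq0}\frac{f(x)^2}{\mathcal E_W(f)} .$$

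An *excursion* from $z\in B$ is the walk from $z$ until its next visit to $B$. Its endpoint defines a kernel $W'$ on $B$, called the *trace* of $W$. The trace is symmetric because reversing a path preserves its probability.

**Fact 2.3.** *For $A\subseteq B$, let $f(x)$ be the probability that the walk from $x$ visits $B$ and that its first such visit, possibly at time $0$, is in $A$. Then $\mathcal E_{W'}(\mathbf 1_A)=\mathcal E_W(f)$.*

## 3 Small-Memory Algorithms for DBSCAN

Let $T_{\rm dist}$ and $T_{\rm hash}$ be the times needed to evaluate a distance and a hash function. All resource bounds below are worst-case.

**Theorem 3.1.** *For any dataset $P$, $\varepsilon>0$ and $m\le n$, the $(\varepsilon,m)$-*DBSCAN *clustering can be computed with probability at least $1-1/n$ in time $T_{\rm dist}\cdot m\,n^{2+o(1)}$ using $n^{o(1)}$ words.*

**Theorem 3.2.** *Suppose we are given an $(\varepsilon/c,\varepsilon,p_1,p_2)$-sensitive family on $P$, with constants $p_1>p_2\ge0$ and quality $\rho$. For $1\le S\le n$, a $c$-approximate $(\varepsilon,m)$-*DBSCAN *clustering can be computed with probability at least $1-1/n$ in time*
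$$(T_{\rm dist}+T_{\rm hash})\cdot m^2\,n^{2+\rho/(1-\rho)+o(1)}/S ,$$
*after sampling and storing $n^{o(1)}$ hash functions. The algorithm uses $mSn^{o(1)}$ further words.*

By Fact 2.1, in $\mathbb R^d$ the term $\rho/(1-\rho)$ can be made arbitrarily close to $1/(c^2-1)$. In fixed dimension it is $0$.

Both theorems follow from a statement about kernels.

**Theorem 3.3.** *Let $W$ be a kernel of strength $1/4$ on $[N]$, accessible through samples, and let $1\le S\le N$. There is a factor $\Xi=2^{O(\log^{4/5}N\log\log N)}$ such that the components of $W$ can be labeled with probability at least $1-1/N$ using $N\Xi$ time and $S\Xi$ words. The samples are requested in at most $N\Xi/S$ batches of at most $S$ samples each.*

**Corollary 3.1.** *The components of a simple undirected graph with $n$ vertices and $e$ edges, stored as concatenated adjacency arrays, can be labeled with probability at least $1-1/n$ in time $(n+e)\,2^{O(\log^{4/5}n\log\log n)}$ using $2^{O(\log^{4/5}n\log\log n)}$ words.*

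### 3.1 The Connectivity Algorithm

**Algorithm overview.** A random walk on a path takes $K^2$ steps to travel distance $K$, but it sees only about $K$ distinct vertices. If we cache their neighbors, it makes only about $K$ queries. We want to use such cached walks to connect landmarks spaced about $K$ apart, and then recurse on the landmarks.

The difficulty is that the right walk length is $K^2$ on a path and $K$ on an expander, and a graph can mix these behaviors at every scale. The resulting connections must also be symmetric, or the next level becomes a directed problem.

We choose the length at random and accept a walk with probability inversely proportional to *the number of distinct vertices it visits*. This rule is unchanged by reversing the walk, and it needs only $O(\log K)$ expected queries. We prove that on every graph it lets us discard almost all vertices while losing little strength.

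**Parameters.** Set
$$\ell=\lceil\log^{2/5}N\rceil,\qquad K=2^{\ell^2},$$
and let $M$ be the largest power of two not exceeding $K/(30\ln N)$. For a kernel $W$ of strength $\phi$ on at most $N$ vertices, set
$$\lambda=\lceil30\ln N\rceil/\phi,\qquad \Delta=\lceil6\lambda\rceil,\qquad \tau=4\Delta K^3,$$
$$\nu=\lceil\log\tau\rceil+1,\qquad \Gamma=322(2\nu)^{3\ell},\qquad R=36\nu\Delta\Gamma .$$

**Definition 3.1** (Poisson graph). A *Poisson graph* $H$ of $W$ has independently $\mathrm{Poisson}(\lambda W(x,y))$ edges between each unordered pair $x\ne y$. From a vertex of degree at most $\Delta$, the *$H$-walk* follows each incident edge with probability $1/\Delta$ and otherwise stays put.

We generate $H$ lazily. To *reveal* $x$, take $\mathrm{Poisson}(\lambda)$ samples of $W$ at $x$. Discard those equal to $x$ or to an already revealed vertex, and store the others as edges. Because $W$ is symmetric, this produces the correct distribution in any adaptive order.

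---

**Algorithm 1** Jump$(x)$

1. Draw $t\in[\tau]$ with probability proportional to $1/t$.
2. Draw a budget $B\in[K]$ with $\Pr[B\ge b]=1/b$ for $b\in[K]$.
3. In a fresh Poisson graph $H$, run the $H$-walk from $x$ for $t$ steps. Reveal each vertex, including $x$, on its first visit.
4. Stop at once and return $x$ if the walk is about to visit a $(B+1)$st distinct vertex, or if it reveals a vertex of degree greater than $\Delta$.
5. Otherwise return the endpoint of the walk. In either case, erase $H$.

---

Let $Q(x,\cdot)$ be the distribution of Jump$(x)$. Fix $H$. The probability of accepting a given path depends only on its length, its transition probabilities and its set of vertices. None of these changes under reversal, so $Q$ is a kernel. It has the same components as $W$.

**Levels.** Let $L$ be the largest integer with $M^L\le N/S$. Start with $V_0=[N]$, $W_0=W$ and $\phi_0=1/4$. Subscript $j$ denotes the parameters associated with $\phi_j$.

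Form $V_{j+1}$ by keeping each vertex of $V_j$ with probability $1/M$, using a fresh $K$-wise independent hash function. Let $Q_j$ be the jump kernel of $W_j$. Let $W_{j+1}$ be the trace of $Q_j$ on $V_{j+1}$, and put $\phi_{j+1}=1/R_j$.

Only the hash functions are stored. To sample $W_{j+1}$, we repeat Jump until it returns a vertex of $V_{j+1}$, taking samples of $W_j$ recursively.

---

**Algorithm 2** Components$(W,S)$

1. For each $z\in V_L$, take $\mathrm{Poisson}(\lambda_L)$ samples of $W_L$ at $z$. Merge them with $z$ in a union–find structure on $V_L$.
2. For each $z\in V_L$, call Spread$(L,z,a)$, where $a$ is the least element of its union–find class.
3. For each $j<L$ and $v\in V_j\setminus V_{j+1}$, explore a fresh Poisson graph of $W_j$ from $v$, stopping if $K$ vertices are found. If the component has fewer than $K$ vertices and misses $V_{j+1}$, call Spread$(j,v,a)$, where $a$ is its least element.

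---

**Algorithm 3** Spread$(j,z,a)$

1. If $j=0$, write $(z,a)$ and return.
2. Run $\lceil10R_{j-1}\ln N\rceil$ excursions of $Q_{j-1}$ from $z$ back to $V_j$.
3. Whenever an excursion visits a vertex $x$, including its start, call Spread$(j-1,x,a)$.

---

The analysis is in Appendix A.1.

### 3.2 The DBSCAN Algorithms

**Algorithm overview.** The neighborhood graph may have $n^2$ edges, and we cannot afford a core test each time a walk crosses one. We therefore give each point a queue that advances whenever the point meets a new neighbor. A walker that passes through the queue has thereby proved that the point is core. We present the edges in a fixed order, so that many walkers can share each scan of the dataset.

**Definition 3.2** (Schedule). A *schedule* consists of a set $C\subseteq P$, a set of *sites* $P\times[r]$, and permutations $\pi_1,\dots,\pi_T$ of subsets of the sites. The point $v$ *owns* the sites $(v,\cdot)$. A site is *active* at step $i$ if it is in the domain of $\pi_i$. We require that every site active at $m$ or more steps be owned by a point of $C$.

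The *graph of the schedule* has vertex set $C$. It joins the owners of $y$ and $\pi_i(y)$ whenever both are in $C$.

A *state* is a pair $(y,a)$ of a site and a queue position $a\in[2m]$. We use three operations on states.

- The *shift* $\sigma_i$ fixes the states of inactive sites. At an active site it maps $(y,a)$ to $(y,a+1)$ for $a<2m$, and $(y,2m)$ to $(\pi_i(y),1)$.
- The *middle mix* $\mu$ replaces a position in $\{m,m+1\}$ by a uniform one of the two.
- The *full mix* $\kappa$ replaces a state owned by a point of $C$ by a uniform state with the same owner.

---

**Algorithm 4** Sweep(state)

1. Apply $\kappa,\sigma_1,\mu,\sigma_2,\mu,\dots,\sigma_T,\mu,\kappa$ in this order.
2. Apply the same operations in reverse order, with fresh randomness and with $\sigma_i^{-1}$ in place of $\sigma_i$.

---

Our DBSCAN algorithms run Algorithm 2 with Sweep as the sampler. They flag $C$ as the core set and give $v$ the label of the state $((v,1),1)$. The two schedules and their analysis are in Appendix A.2.

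### 3.3 A Time–Memory Lower Bound

The following bound requires no complexity assumption. Its proof is in Appendix A.3.

**Theorem 3.4.** *Let $c\ge1$. Suppose a randomized algorithm computes a $c$-approximate $(\varepsilon,2)$-*DBSCAN *clustering of any $n$ points on the line with probability at least $2/3$, in time $T$ and with $s\ge\log n$ bits of memory. Then $Ts=\Omega(n^2)$.*

## References

- [PF] *Provably Fast Density-Based Clustering in High Dimensions.* Manuscript.
- [EMST] *Euclidean Minimum Spanning Trees in Three Dimensions in Near-Linear Time.* arXiv:2612.39536, 2026.
- Aleliunas, Karp, Lipton, Lovász, Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. FOCS, 1979.
- Andoni, Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS, 2006.
- Andoni, Paez, Singal, Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.
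- Apers, Jeffery, Pass, Walter. (No) quantum space-time tradeoff for USTCON. ESA, 2023.
- Barnes, Feige. Short random walks on graphs. *SIAM J. Discrete Math.*, 1996.
- Barnes, Ruzzo. Undirected $s$–$t$ connectivity in polynomial time and sublinear space. *Comput. Complexity*, 1997.
- Beame. A general sequential time-space tradeoff for finding unique elements. *SIAM J. Comput.*, 1991.
- Borodin, Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.
- Broder, Karlin, Raghavan, Upfal. Trading space for time in undirected $s$–$t$ connectivity. *SIAM J. Comput.*, 1994.
- Christiani. Fast locality-sensitive hashing frameworks for approximate near neighbor search. SISAP, 2019.
- Durfee, Gao, Goranci, Peng. Fully dynamic spectral vertex sparsifiers and applications. STOC, 2019.
- Ester, Kriegel, Sander, Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. KDD, 1996.
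- Feige. A spectrum of time-space trade-offs for undirected $s$–$t$ connectivity. *J. Comput. Syst. Sci.*, 1997.
- Gan, Tao. On the hardness and approximation of Euclidean DBSCAN. *ACM Trans. Database Syst.*, 2017.
- Indyk, Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC, 1998.
- Karger. Random sampling in cut, flow, and network design problems. *Math. Oper. Res.*, 1999.
- Kosowski. Faster walks in graphs: a $\tilde O(n^2)$ time-space trade-off for undirected $s$–$t$ connectivity. SODA, 2013.
- Lyons, Peres. *Probability on Trees and Networks.* Cambridge University Press, 2016.
- Okkels, Aumüller, Thomsen, Zimek. High-dimensional density-based clustering using locality-sensitive hashing. EDBT, 2025.
- Reingold. Undirected connectivity in log-space. *J. ACM*, 2008.

## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.3

Call a Poisson graph *faithful* if it has the same components as $W$ and maximum degree at most $\Delta$.

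**Lemma A.1.** *A Poisson graph is faithful with probability at least $1-2N^{-9}$. In a faithful graph, the $H$-walk from any vertex of a component $U$ visits $\min(K,|U|)$ distinct vertices by time $\tau$ with probability at least $3/4$.*

*Proof.* Build $H$ as a union of $\lceil30\ln N\rceil$ independent graphs, each with $1/\phi$ in place of $\lambda$. Call a component of a partial union *incomplete* if it is not a component of $W$. By the definition of strength, the next graph gives it an outgoing edge with probability at least $1-1/\mathrm e$.

The expected number of incomplete components therefore shrinks by a factor of at most $(1+1/\mathrm e)/2<0.7$ per graph, and ends below $N^{-9}$. Each degree is Poisson with mean at most $\lambda$, so it exceeds $6\lambda$ with probability at most $2^{-6\lambda}\le N^{-10}$.

For the second claim, let $A\subseteq U$ have fewer than $\min(K,|U|)$ vertices. Every $y\in A$ has a path to $U\setminus A$ with at most $K$ edges, each of transition probability at least $1/\Delta$. Fact 2.2 and Cauchy–Schwarz give $G_{U\setminus A}(y)\le\Delta K$. The expected time to leave $A$ is thus at most $\Delta K^2$. Apply this successively to the set of visited vertices. The expected total time is at most $\Delta K^3=\tau/4$, and Markov's inequality finishes the proof. $\square$

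Fix a faithful $H$. Let $X_t$ be the $H$-walk and let $D_t=|\{X_0,\dots,X_t\}|$. Define
$$J_H(f)=\sum_x\sum_{t=1}^{\tau}\frac1t\,\mathbb E_x\!\left[\frac{(f(X_t)-f(x))^2}{D_t}\,\mathbf 1_{D_t\le K}\right].$$
The terms with $t=1$ show that
$$|f(x)-f(y)|^2\le\Delta J_H(f)\qquad\text{for every edge }xy\text{ of }H.\tag{1}$$
Since $\sum_{t\le\tau}1/t\le\nu$, the definition of Algorithm 1 gives
$$\mathcal E_Q(f)\ge\frac1{2\nu}\,\mathbb E_H\big[J_H(f)\,\mathbf 1_{H\text{ faithful}}\big].\tag{2}$$

The next lemma is the key estimate. Summing (1) along a path would give the same statement with $K^2$ in place of $\Gamma$. In our application, $\Gamma=K^{o(1)}$.

**Lemma A.2** (Oscillation). *Let $H$ be faithful. For every $f$ and every start $x$, with probability at least $3/4$,*
$$|f(X_t)-f(x)|^2\le\Delta\Gamma J_H(f)\qquad\text{for all }t\le\tau\text{ with }D_t\le K .$$

*Proof.* If $J_H(f)=0$, use (1). Otherwise scale so that $J_H(f)=1$. Put
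$$F=2^\ell,\qquad\beta=\frac1{8\nu^\ell},\qquad\delta^2=\frac{5F}\beta .$$
Let $\mathrm{Osc}(k,a,\eta)$ be the following statement: from every start, with probability at least $1-\eta$, we have $|f(X_t)-f(X_0)|\le a$ for all $t\le\tau$ with $D_t\le k$. Clearly $\mathrm{Osc}(1,0,0)$ holds. We prove that, for $Fk\le K$,
$$\mathrm{Osc}(k,a,\eta)\ \Longrightarrow\ \mathrm{Osc}\big(Fk,\ \nu(2a+2\delta+\sqrt\Delta),\ \nu(\eta+\beta)\big).\tag{3}$$

*Step 1: few starting points are bad.* For a walk, let
$$Z=\sum_{t=1}^\tau\frac1t\,\mathbf 1\big[D_t\le Fk\text{ and }|f(X_t)-f(X_0)|>\delta\big].$$
The definition of $J_H$ gives $\sum_y\mathbb E_yZ\le Fk/\delta^2$. Call $y$ *bad* if $\mathbb E_yZ\ge\beta/4$, and *good* otherwise. There are at most $4Fk/(\beta\delta^2)<k$ bad vertices.

From a good start, $Z<1/4$ with probability at least $1-\beta$. When $Z<1/4$, every $r\le\tau$ with $D_r\le Fk$ satisfies
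$$\big|\{1\le t\le r:\ |f(X_t)-f(X_0)|>\delta\}\big|\le r/4,\tag{4}$$
because each such $t$ contributes at least $1/r$ to $Z$.

*Step 2: divide the walk into phases.* Run the walk indefinitely. Let $\zeta$ be the last time $t\le\tau$ with $D_t\le Fk$. Set $s_0=0$ and define the following stopping times, which may be infinite:

- $g_i$ is the first time at or after $s_i$ at which the walk is at a good vertex;
- $s_{i+1}$ is the first time $t>g_i$ with $|f(X_t)-f(X_{g_i})|>a+2\delta$.

For $0\le i<\nu$, require two events whenever the relevant time is finite. The walk started at $s_i$ satisfies the event in $\mathrm{Osc}(k,a,\eta)$, and the walk started at $g_i$ has $Z<1/4$. By the strong Markov property, all these events hold with probability at least $1-\nu(\eta+\beta)$. Assume they do.

Between $s_i$ and $g_i$, the walk visits only bad vertices and one good vertex, so at most $k$ distinct vertices. Hence, for $i<\nu$,
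$$|f(X_t)-f(X_{s_i})|\le a\qquad\text{for }s_i\le t\le\min(g_i,\zeta).\tag{5}$$

*Step 3: the remaining time shrinks geometrically.* Suppose $i+1<\nu$ and $g_{i+1}\le\zeta$. Write $r_i=\zeta-g_i$. By (5) and the definition of $s_{i+1}$,
$$|f(X_{g_{i+1}})-f(X_{g_i})|>2\delta .$$
Apply (4) to the walk started at $g_{i+1}$. At least $1+\frac34r_{i+1}$ times in $[g_{i+1},\zeta]$ have an $f$-value within $\delta$ of $f(X_{g_{i+1}})$. At all these times, the value is more than $\delta$ from $f(X_{g_i})$. Applying (4) to the walk started at $g_i$ gives
$$1+\tfrac34r_{i+1}\le\tfrac14r_i .$$
In particular, $r_i\ge4$ and $r_i\ge3r_{i+1}$. If $g_{\nu-1}\le\zeta$, it would follow that $r_0\ge4\cdot3^{\nu-2}>\tau$, which is impossible.

Thus $[0,\zeta]$ is covered by the first $\nu$ phases $[s_i,s_{i+1}]$. Up to time $\zeta$, within one phase, $f$ moves from its initial value by at most $a+(a+2\delta)+\sqrt\Delta$. The three terms come from (5), the definition of $s_{i+1}$, and (1) for the final step. This proves (3).

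*Step 4: iterate.* Apply (3) $\ell$ times. Since $F^\ell=K$, we obtain $\mathrm{Osc}(K,a,\eta)$ with
$$\eta\le2\nu^\ell\beta=\tfrac14,\qquad a\le(2\nu)^\ell(2\delta+\sqrt\Delta).$$
Finally, $\delta^2=40(2\nu)^\ell$, so $a^2\le(2\nu)^{2\ell}(8\delta^2+2\Delta)\le\Delta\Gamma$. $\square$

We now analyze one level of the recursion.

**Lemma A.3.** *Let $W$ have strength $\phi$ on a set $V$ of at most $N$ vertices, and let $Q$ be its jump kernel. Let $V'$ contain each vertex with probability $1/M$, $K$-wise independently. With probability at least $1-N^{-9}$:*

1. *Every component with at least $K$ vertices meets $V'$.*
2. *For each $x\notin V'$ in a component meeting $V'$, the $Q$-walk has $G_{V'}(x)\le R$.*
3. *From each such $x$, the $Q$-walk hits $V'$ in expected time at most $2RK$.*
4. *The trace of $Q$ on $V'$ has strength $1/R$. Its components are the nonempty intersections of $V'$ with the components of $W$.*

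*Proof.* A fixed set of $K$ vertices misses $V'$ with probability $(1-1/M)^K\le N^{-30}$. For each $x$ in a component of size at least $K$, consider three sets:

- a fixed $K$-subset of its component;
- the first $K$ distinct vertices of the $Q$-walk from $x$;
- the first $K$ distinct vertices of the $H$-walk from $x$, where $H$ is conditioned on being faithful.

All three are independent of $V'$. Given $V'$, sum their probabilities of missing $V'$ over all such $x$. The expectation of this sum is at most $3N^{-29}$, so it is at most $N^{-2}$ with probability at least $1-N^{-9}$. Fix such a $V'$. Item 1 follows.

Call a faithful $H$ *useful* if, for every such $x$, the third set misses $V'$ with conditional probability at most $1/4$. By Markov's inequality and Lemma A.1, $H$ is useful with probability at least $1/2$. Hence (2) gives
$$\mathcal E_Q(f)\ge\frac1{4\nu}\min_{H\text{ useful}}J_H(f).\tag{6}$$

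Let $H$ be useful, and let $x$ belong to any component meeting $V'$. By Lemma A.1, with probability at least $1/2$ the $H$-walk from $x$ hits $V'$ at a time $t\le\tau$ with $D_t\le K$. This event intersects the event of Lemma A.2. Thus, for every $f$,
$$\min_{z\in V'}|f(x)-f(z)|\le\theta,\qquad\text{where }\theta=\sqrt{\Delta\Gamma J_H(f)} .\tag{7}$$

If $f$ vanishes on $V'$, then (6) and (7) give $f(x)^2\le4\nu\Delta\Gamma\,\mathcal E_Q(f)$. Fact 2.2 proves item 2.

The expected hitting time of $V'$ is
$$\sum_{y\notin V'}\Pr_x[\text{visit }y\text{ before }V']\,G_{V'}(y).$$
The expected number of distinct vertices visited before $V'$ is at most $K+N\cdot N^{-2}$. Together with item 2, this proves item 3.

For item 4, let $A\subseteq V'$ contain some but not all vertices of $U\cap V'$, for a component $U$. Take $f$ from Fact 2.3, so that $f$ is $\{0,1\}$-valued on $V'$. Let $H$ be useful. It has a path in $U$ from a vertex with $f=1$ to a vertex with $f=0$.

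By (7), every value on this path is within $\theta$ of $0$ or $1$. By (1), consecutive values differ by at most $\theta$. Therefore $3\theta\ge1$, or $J_H(f)\ge1/(9\Delta\Gamma)$. By (6) and Fact 2.3, the energy of $\mathbf 1_A$ in the trace is at least $1/R$. A set $A$ that splits no $U\cap V'$ has energy $0$. $\square$

*Proof of Theorem 3.3.*

*Parameters.* We have $L=O(\log^{1/5}N)$. As long as $1/\phi_j\le N$, we have $\nu_j=O(\log N)$, and hence $1/\phi_{j+1}\le(\log N)^{O(\ell)}/\phi_j$. By induction, all $\lambda_j,\Delta_j,R_j$ with $j\le L$ are at most
$$\Lambda=2^{O(\log^{3/5}N\log\log N)} .$$

The hash function defining $V_{j+1}$ is independent of $W_j$. Thus Lemma A.3 holds at every level, except with probability $LN^{-9}$.

Let $n_j=N/M^j$. Membership in $V_j$ is $K$-wise independent, so $\mathbb E\binom{|V_j|}K\le n_j^K/K!$. Markov's inequality gives $|V_j|\le4n_j+2K$, except with probability $4^{-K}$. Fix hash functions with all these properties.

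*Correctness.* The edges sampled in line 1 of Algorithm 2 stay within components and contain a Poisson graph of $W_L$. By Lemma A.1, this graph and the at most $N$ graphs used in line 3 are all faithful, except with probability $O(N^{-8})$.

Fix a component $U$ of $W$, and let $j\le L$ be the last level that it meets. If $j<L$, then $|U\cap V_j|<K$ by item 1 of Lemma A.3. By item 4, Algorithm 2 therefore calls Spread$(j,z,a)$ for every $z\in U\cap V_j$, with $a=\min(U\cap V_j)$. It makes no other direct calls in $U$. Spread never leaves $U$, so all records are consistent.

It remains to show that every vertex receives a record. Suppose each $z\in U\cap V_i$ receives a level-$i$ call, and let $x\in(U\cap V_{i-1})\setminus V_i$. Reverse each excursion up to its first visit to $x$. By Fact 2.2 and item 2,
$$\sum_{z\in U\cap V_i}\Pr[\text{an excursion from }z\text{ visits }x]=\Pr_x[\text{hit }V_i\text{ before returning to }x]\ge\frac1{R_{i-1}} .$$
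The excursions of the first call at each $z$ may be regarded as drawn independently in advance. They all miss $x$ with probability at most $N^{-10}$. Downward induction and a union bound show that every vertex of $U$ receives a level-$0$ call.

*Cost of an excursion.* By item 3 and repeated use of Markov's inequality, an excursion of $Q_j$ has $O(R_jK\log N)$ jumps, except with probability $N^{-10}$. The budgets of these jumps are independent, lie in $[K]$, and have mean $O(\log K)$. A Chernoff bound shows that their sum is $O(R_jK\log^2N)$, except with probability $N^{-10}$. Each reveal takes at most $\Delta_j$ samples, with the same failure bound.

The algorithm halts if any of these limits, or the bound on some $|V_j|$, is exceeded. Within the limits, a sample of $W_{j+1}$ uses at most $M\Lambda^{O(1)}$ jumps and samples of $W_j$. Each jump also does $(K\Lambda)^{O(1)}$ work of its own. This work is added to the cost of its samples, so it does not compound across levels. A call to Spread$(j+1,\cdot,\cdot)$ likewise makes at most $M\Lambda^{O(1)}$ jumps, samples of $W_j$, and recursive calls.

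*Total cost.* Call the work done for one vertex in one line of Algorithm 2 a *job*. A job at level $j$ takes at most $M^j\Xi_0$ time and samples of $W$, where
$$\Xi_0=K^{O(1)}\Lambda^{O(L+1)}=2^{O(\log^{4/5}N\log\log N)} .$$
There are $O(N/M^j+K)$ such jobs, and we enumerate them by scanning $[N]$ and evaluating the hash functions. The total time is at most $N\Xi$, for a suitable $\Xi$ of the same form as $\Xi_0$.

In particular, fewer than $N^2$ excursions and reveals occur, and the total failure probability is $O(N^{-7})$. Sampling the elementary distributions to total variation error $N^{-10}$ does not affect this bound.

*Memory and batches.* A job stores $O(K\Lambda)$ words per level. For each line of Algorithm 2, run $S$ jobs at a time, replacing each job when it finishes. Each batch answers one sample for every running job. Batches are full until no unstarted jobs remain. After that, at most $M^L\Xi_0\le N\Xi_0/S$ more batches are needed. The union–find structure has $O(SM+K)$ elements. Enlarging $\Xi$ gives all the stated bounds. $\square$

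*Proof of Corollary 3.1.* Give each vertex one virtual loop arc. Use the $n+2e$ arcs as states, finding the tail of an arc by binary search. Let $\Pi$ replace an arc by a uniform arc with the same tail, and let $Y$ reverse an arc. Then $W=(\Pi+\Pi Y\Pi)/2$ is a kernel whose components correspond to those of the graph. Sampling $Y\Pi$ only requires choosing a uniform arc leaving the head, so no reverse pointers are needed.

If $A$ contains $a$ of the $b$ arcs leaving some vertex, with $0<a<b$, then $\mathcal E_\Pi(\mathbf 1_A)\ge a(b-a)/b\ge1/2$. If there is no such vertex, $\mathcal E_{\Pi Y\Pi}(\mathbf 1_A)$ is the number of edges in the corresponding cut. Thus $W$ has strength $1/4$. Apply Theorem 3.3 with $S=1$. $\square$

### A.2 Proofs of Theorems 3.1 and 3.2

**Lemma A.4.** *For any schedule,* Sweep *samples a kernel of strength $1/2$. For $u,v\in C$, the states $((u,1),1)$ and $((v,1),1)$ are in the same component exactly when $u$ and $v$ are connected in the graph of the schedule.*

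*Proof.* Let $A$ be the transition matrix of line 1 of Algorithm 4. It is a product of permutation matrices and orthogonal projections that average over blocks of states. Thus $W=AA^{\mathsf T}$ is a kernel, and
$$\mathcal E_W(f)=\|f\|^2-\|A^{\mathsf T}f\|^2 .$$

Push an indicator $f$ through the factors of $A$. It remains an indicator of the same norm until some mix first averages a block on which it is not constant. That mix reduces its squared norm by at least $a(b-a)/b\ge1/2$, where the block has size $b$ and contains $a$ ones. Later factors cannot increase the norm. This proves the strength bound.

The same argument identifies the components. Place a token on each state, and move the tokens by the shifts alone. *Link* two tokens if they occupy the same block at the time of some mix. An indicator has energy zero exactly when it agrees on all linked tokens. Hence the components are the classes generated by links.

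Let $v\in C$. All its initial tokens are linked by the first full mix. When a token later enters one of its queues at position $1$, its predecessor is at position $2$. These two either reach positions $m,m+1$ together, or are both still present at the last full mix. They are linked in either case. Thus all tokens that ever visit $v$ are in one class. Every edge of the schedule's graph is crossed by a token, so connected points have the same class.

Conversely, a site owned by a point outside $C$ is active at most $m-1$ times. A token entering it never passes position $m-1$. A token leaving it has been there since the start, at positions at least $m+2$. Therefore no token passes through such a site, and tokens mixed there never visit another site.

It follows that the points of $C$ visited by any one token are connected in the schedule's graph. Moreover, a token that visits $C$ is linked to others only at points of $C$. A chain of links therefore cannot join two different components of that graph. $\square$

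*Proof of Theorem 3.1.* Identify $P$ with $\mathbb Z_n$, take $r=1$, and let $C$ be the true core set. For $i\in\mathbb Z_n$, let $v$ be active at step $i$ if $\mathsf d(v,i-v)\le\varepsilon$, and set $\pi_i(v)=i-v$. This is an involution of the active points.

Each point is active once for every point within distance $\varepsilon$ of it. So this is a schedule, and its graph is the DBSCAN graph. A sweep, including its core tests, takes $O(nT_{\rm dist})$ time and $O(1)$ words. Apply Lemma A.4 and Theorem 3.3 with $N=2mn$ and $S=1$. The flags take $n^2$ further distance evaluations. $\square$

*Proof of Theorem 3.2.*

*Hash tables.* We combine a few stored functions into many tables, as in Christiani (2019). Let $k=\lceil\sqrt{\log n}\rceil$ and $t=\lceil p_1^{-k}\ln(4n)\rceil$. Let $q$ be the least positive integer with $(tp_2^k)^q\le1/(8n)$.

A *repetition* stores $q$ groups of $t$ functions, each a concatenation of $k$ independent hash functions. It defines $t^q$ tables, one for each way of concatenating a function from every group. Since $p_1,p_2$ are constants,
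$$q=O(\sqrt{\log n}),\qquad qtk=n^{o(1)},\qquad t^q=n^{\rho/(1-\rho)+o(1)} .$$
The tables themselves are not stored. The lexicographically first table in which two points collide can be found group by group, with $O(qtk)$ hash evaluations.

Let $\mathsf d(u,v)\le\varepsilon/c$, allowing $u=v$. A repetition *serves* this pair if they collide in some table, and neither collides in any table with a point farther than $\varepsilon$ from it. The first condition fails with probability at most $q/(4n)\le1/4$. The second fails with probability at most $2n(tp_2^k)^q\le1/4$.

Take $r=\lceil4\log n\rceil$ independent repetitions. Except with probability $n^{-2}$, every such pair is served by some repetition. Assume this holds.

*The core set.* The *head* of a bucket $B$ consists of its first $\min(m,|B|)$ points in index order. Let $B'$ be the set of points in $B$ that are within distance $\varepsilon$ of every point of the head. Put $v$ in $C$ if the heads of all buckets with $v\in B'$, over all tables and repetitions, contain at least $m$ distinct points.

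Every point of $C$ is $(\varepsilon,m)$-core. Conversely, let $v$ be $(\varepsilon/c,m)$-core. For each $u$ within distance $\varepsilon/c$ of $v$, some bucket has $u,v\in B'$. Either its head has $m$ points, or its head contains $u$. Hence $v\in C$.

*The schedule.* Repetition $j$ acts on the sites $P\times\{j\}$. Each of its tables contributes $m+1$ steps.

- In one *cyclic step*, every $B'$ with $|B'|\ge m$ is permuted cyclically in index order.
- In *pair step* $s\in\{0,\dots,m-1\}$, consider each $B'$ with $s<|B'|<m$, and number its points from $0$. Exchange two distinct points if their numbers sum to $s$ modulo $|B'|$, their distance is at most $\varepsilon$, and this is their first colliding table in the repetition.

A site that is active in a bucket of size at least $m$ is owned by a point of $C$. If a site is active only in smaller buckets, its partners are all distinct and belong to the heads of those buckets. Thus $m$ activations again imply membership in $C$, as Definition 3.2 requires.

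*Approximation.* A pair edge between points of $C$ lies within an $(\varepsilon,m)$-DBSCAN cluster. If $|B'|\ge m$, then $B'\subseteq C$, and the first point of $B$ is within distance $\varepsilon$ of all of $B'$. That point is therefore $(\varepsilon,m)$-core. So cyclic edges also lie within $(\varepsilon,m)$-DBSCAN clusters.

Now let $u\ne v$ be $(\varepsilon/c,m)$-core points within distance $\varepsilon/c$. In a repetition that serves them, consider their first colliding table. Both lie in the same set $B'$. They are joined either by a pair step, or by the cycle through $B'\subseteq C$. The components of the schedule's graph therefore form a $c$-approximate clustering.

*Resources.* We advance a batch of $S$ independent sweeps through the tables together. During the steps of one table, each walker stays in one bucket. Store these bucket keys and the walkers' points in search trees.

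A first scan of $P$ finds the heads of these buckets. A second scan tests membership in the sets $B'$ and records the first $m$ members of each. It also records the cyclic predecessor and successor of each walker's point. This information determines all $m+1$ steps, in either direction. The cost per table is $(T_{\rm dist}+T_{\rm hash})\,m\,n^{1+o(1)}$ time and $mSn^{o(1)}$ words.

To test whether $S$ points belong to $C$, make one more round through the tables, keeping up to $m$ distinct head points for each. A batch of sweeps needs $O(1)$ such tests, so it takes time
$$(T_{\rm dist}+T_{\rm hash})\,m\,n^{1+\rho/(1-\rho)+o(1)} .$$
Theorem 3.3 with $N=2mnr$ requests $mn^{1+o(1)}/S$ batches. Writing the flags takes $\lceil n/S\rceil$ further batch tests. This gives the stated bounds, with failure probability at most $1/N+n^{-2}\le1/n$. $\square$

### A.3 Proof of Theorem 3.4

*Proof.* Draw $a_1,\dots,a_n$ independently and uniformly from $[n]$, and place point $i$ at $2\varepsilon a_i+i\varepsilon/(cn)$. Two points are within distance $\varepsilon/c$ if their values $a_i$ agree, and farther than $\varepsilon$ otherwise. Every valid clustering therefore flags $i$ as noise exactly when $a_i$ is unique.

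The expected number of unique values is at least $n/\mathrm e$. By bounded differences, there are at least $n/4$ with probability $1-o(1)$. We can thus fix the random bits used at each time step so that, with probability at least $1/2$ over the input, the algorithm is correct and flags at least $n/4$ points as noise.

Writing the flags requires $T\ge n$, and we may assume $T\le n^2$. Divide the computation into at most $4T/n$ stages of at most $n/2$ steps each. On the event above, some stage correctly flags at least $k=\lfloor n^2/(16T)\rfloor$ distinct points as noise.

Fix a stage and a memory state at its start, and run that stage on a random input. If it flags $k$ distinct points as noise, reveal the values of the first $k$ of them as well. Since $k\le n/16$, at least $n/4$ inputs remain unread. For these flags to be correct, the $k$ values must be distinct and every unread input must avoid them. This has probability at most $(1-k/n)^{n/4}\le\mathrm e^{-k/4}$.

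A union bound over stages and memory states gives
$$\frac12\le\frac{4T}{n}\,2^s\,\mathrm e^{-k/4}.$$
Hence $k=O(s+\log n)=O(s)$, and $Ts=\Omega(n^2)$. $\square$
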